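# Exact Error Asymptotics for Finite-Hypothesis Channel Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A channel drawn from a finite list of discrete memoryless channels is to be identified from $n$ probes. For two channels, feedback is known not to change the exponent $C$ of the Bayesian error probability. We determine the optimal error probability itself, up to a constant factor, for every pair of positive channels and over all feedback policies. Its order is $n^{-\gamma}(\ln n)^{\iota}\exp(-nC-bn^{1/3})$ with $\iota\in\{0,1\}$. The constant $b\ge0$ comes from a finite convex program, and $\gamma$ from the zeros of parabolic cylinder functions. Open-loop and time-invariant Markov policies never go below the order $n^{-1/2}e^{-nC}$.**

**For any number of channels, we obtain the exact order without feedback and, under a single-letter condition, with feedback.**

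***Index Terms*—Bayesian hypothesis testing, Chernoff information, controlled sensing, exact asymptotics, feedback, signal selection.**

## I. Introduction

When $n$ independent samples are drawn from one of two known distributions, the Bayesian error probability has order $n^{-1/2}e^{-nC}$, where $C$ is the Chernoff information [2]. In channel identification, each hypothesis is a memoryless channel and the observer chooses its inputs. We distinguish three ways of doing so.

*Open-Loop Policies:* All inputs are chosen before any output is seen.

*Markov Policies:* After an initial segment, each input is a time-invariant, possibly random, function of a fixed number of recent inputs and outputs.

*General Feedback Policies:* Each input may depend on the whole past and on the horizon $n$.

Mitran and Kavčić [9] found the optimal open-loop exponent. They also proved that, for two hypotheses, no Markov policy has a better exponent than the best constant input. Hayashi [5] and Nitinawarat, Atia, and Veeravalli [11] extended this to general feedback. With three or more hypotheses feedback can increase the exponent [11]. The optimal exponent is then a limit of finite games [8], which Vijayan [13] identified with the value of a differential game.

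These results give the logarithm of the optimal error probability up to $o(n)$. Our objective is to replace $o(n)$ by $O(1)$, that is, to find every unbounded term together with its coefficient. Theorem 2 does this for all pairs of channels in the model of [9]. In particular, it says exactly when a constant input is optimal up to a constant factor, and how much it loses otherwise. Theorem 3 extends the formula to any number of hypotheses under an explicit condition.

The closest earlier technique is that of Armstrong and Zeitouni [1]. They estimate, up to constants, the extreme probabilities that a controlled martingale ends in a fixed ball. The exponent $\gamma_0$ below is the anomalous exponent of the Barenblatt equation [6], which also governs their minimization problem. We borrow their method of perturbing a self-similar solution into sub- and supersolutions. Feedback control of the variance among tied inputs was used in channel coding in [14]. Absorbing strips of width $n^{1/3}$ are familiar from branching Brownian motion [7], [3]. Our problem differs in that, in general, no single change of measure makes the log-likelihood ratio a martingale. The main work is to join several martingale problems along moving boundaries, while allowing for suboptimal inputs.

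Section II introduces the notation and the constants. Section III treats open-loop and Markov policies. Section IV proves the main results, Section V gives an example, and Section VI concludes. The analytic lemmas are in the Appendix.

## II. Preliminaries

The sets $\mathcal X,\mathcal Y,\mathcal H$ of inputs, outputs, and hypotheses are finite. The channels $P^h[y|x]$ are memoryless, distinct, and strictly positive. The priors are fixed and positive. We write $f\asymp g$ if $f/g$ lies between two positive constants. Constants such as $c,c'$ do not depend on time and may change from line to line.

### A. Tilted Distributions

For a probability vector $\alpha$ on $\mathcal H$, let

$$P^\alpha[y|x]=\prod_hP^h[y|x]^{\alpha_h},\qquad J_x(\alpha)=-\ln\sum_yP^\alpha[y|x],\qquad J=\max_xJ_x.\tag1$$

Each $J_x$ is concave. Expectation under the law $e^{J_x(\alpha)}P^\alpha[\cdot|x]$ is denoted by $E_{x,\alpha}$.

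For a pair $\sigma=\{h,h'\}$, let $\Delta_\sigma$ be the set of $\alpha$ supported on $\sigma$. Put $C_\sigma=\max_{\Delta_\sigma}J$ and $C=\min_\sigma C_\sigma>0$. A pair is *critical* if $C_\sigma=C$.

Fix a critical pair $\{0,1\}$ and identify $\alpha=(1-s,s)$ with $s$. Let

$$Z=\ln\frac{P^0[y|x]}{P^1[y|x]},\qquad B=\max_{x,y}|Z|,\qquad\Lambda_x(s)=C-J_x(s)\ge0.$$

An input is *optimal* if $\Lambda_x$ has a zero. In that case $\Lambda_x$ is strictly convex, and the zero is unique and lies in $(0,1)$. We call it the *tilt* of $x$.

Let $s_1<\dots<s_k$ be the distinct tilts, and let $\mathcal X_i$ be the set of optimal inputs with tilt $s_i$. For $x\in\mathcal X_i$ we have $E_{x,s_i}Z=0$ and $E_{x,s_i}Z^2>0$. Let $\underline v_i$ and $\bar v_i$ be the smallest and largest of these variances, and put $r_i=(\bar v_i/\underline v_i)^{1/2}$.

### B. Error Probabilities and Definitions

For positive numbers $q_h$, the quantity $\sum_hq_h-\max_hq_h$ lies between the largest of the pairwise minima and their sum. Hence, uniformly over policies, the maximum *a posteriori* detector has error probability

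$$P_e^n\asymp\max_{h\ne h'}\sum_{x_1^n,y_1^n}\min\{P^h[x_1^n,y_1^n],P^{h'}[x_1^n,y_1^n]\}.\tag2$$

Let $P_e^{n,*}$ be the minimum of $P_e^n$ over general feedback policies.

The parabolic cylinder function $D_\nu$ solves

$$g''+(\nu+\tfrac12-\tfrac14z^2)g=0.\tag3$$

It satisfies $D_\nu(z)\sim z^\nu e^{-z^2/4}$ as $z\to\infty$, and $(e^{-z^2/4}D_\nu)'=-e^{-z^2/4}D_{\nu+1}$ [12, Ch. 12]. Let $z_\infty(\nu)$ be its largest zero. Let $z_0(\nu)$ and $z_1(\nu)$ be the first positive zeros of the even and odd solutions of (3).

*Definition 1:* For $j\in\{0,1\}$ and $r\ge1$, let $\gamma_j(r)=(\nu-1+j)/2$, where $\nu\ge2+j$ solves $z_\infty(\nu)=r\,z_j(\nu)$. □

By Lemma 1 (see the Appendix), $\gamma_0$ and $\gamma_1$ are well defined, strictly increasing, and unbounded, with $\gamma_0(1)=1/2$ and $\gamma_1(1)=3/2$.

*Definition 2:* For $k\ge2$, let $b_1=b_k=0$, and let $b_2,\dots,b_{k-1}>0$ solve

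$$w_i\sqrt{b_i}=\pi\sqrt{3\bar v_i/2},\qquad w_i\triangleq\frac{b_i-b_{i-1}}{s_i-s_{i-1}}+\frac{b_i-b_{i+1}}{s_{i+1}-s_i}.\tag4$$

Let $\beta_1=\gamma_1(r_1)$ and $\beta_k=\gamma_1(r_k)$, and let $\beta_i$ be affine in $s_i$. Put $a_i(n)=b_in^{1/3}+\beta_i\ln n$. □

Equations (4) are the stationarity conditions of

$$\frac12\sum_{i<k}\frac{(b_{i+1}-b_i)^2}{s_{i+1}-s_i}-\pi\sum_{1<i<k}\sqrt{6\bar v_ib_i}.$$

This function is strictly convex and coercive, and has slope $-\infty$ at $b_i=0$. So (4) has exactly one positive solution.

*Definition 3:* The *prefactor* of the pair is $\Pi(n)=n^{-\gamma_0(r_1)}$ if $k=1$. If $k\ge2$, it is

$$\Pi(n)=\Big(1+\min_{i<k}|a_{i+1}(n)-a_i(n)|\Big)\exp\Big(-\max_ia_i(n)\Big).\tag5$$

□

## III. Open-Loop and Markov Policies

We first establish the benchmark, by the classical argument of [2]. In the form given in [11], the optimal open-loop exponent of [9] is $E_{\rm ol}=\max_Q\min_\sigma c_\sigma(Q)$. Here $Q$ ranges over input distributions and $c_\sigma(Q)=\max_{\alpha\in\Delta_\sigma}\sum_xQ[x]J_x(\alpha)$.

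We use two forms of the Berry–Esseen theorem.

- A sum of independent variables bounded by $B$, with total variance $V$, is within Kolmogorov distance $O(B/\sqrt V)$ of the normal law with the same mean and variance [4].
- A centered additive functional of a finite irreducible Markov chain is either bounded or, after division by $\sqrt n$, within distance $O(n^{-1/2})$ of a nondegenerate centered normal law [10]. (For a periodic chain, group the steps by periods.)

*Theorem 1:* The best open-loop policy has $P_e^n\asymp n^{-1/2}e^{-nE_{\rm ol}}$. Every Markov policy has $P_e^n\ge c\,n^{-1/2}e^{-nC}$, where $c>0$ may depend on the policy. □

*Proof:* Fix an input sequence of type $Q$ and a pair $\sigma=\{0,1\}$. Let $s\in(0,1)$ attain $c_\sigma(Q)$, and let $L_n$ be the log-likelihood ratio. The term of (2) for this pair is

$$e^{-nc_\sigma(Q)}\,\tilde E\min\{e^{sL_n},e^{-(1-s)L_n}\},\tag6$$

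where $\tilde E$ refers to the product of the tilted laws. Under it, $L_n$ has mean zero and variance $V=O(n)$.

For a large constant $A$ we have $\tilde P[|L_n|\le A]\ge c/\sqrt n$. This follows from Chebyshev's inequality if $V\le A^2/4$, and from the Berry–Esseen theorem otherwise. The open-loop lower bound follows, and it survives averaging over input sequences.

Conversely, take $Q$ within $O(1/n)$ of an optimal distribution. Then $c_\sigma(Q)\ge E_{\rm ol}-O(1/n)$ for all $\sigma$. Since $E_{\rm ol}>0$, the maximizer $s$ stays away from $0$ and $1$, and a positive fraction of the inputs distinguish the pair. So $V\ge cn$, and each unit interval has $\tilde P$-probability $O(n^{-1/2})$. Summing over unit intervals in (6) gives the upper bound.

For a Markov policy, fix a critical pair. The recent inputs and outputs form a finite chain with the same allowed transitions under both hypotheses. Restrict (2) to histories beginning with a fixed prefix that enters a closed irreducible class.

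On this class, form the matrix whose entries are the policy's probability of $x$ times $P^{(1-s,s)}[y|x]$. Its Perron root $\varrho(s)$ equals $1$ at $s=0,1$, so $\varrho'(s)=0$ for some $s\in(0,1)$. All row sums are at least $e^{-C}$, so $\varrho(s)\ge e^{-C}$. Normalizing by the Perron vector gives a Markov chain $\tilde P$ under which $Z$ has stationary mean $-\varrho'(s)/\varrho(s)=0$. As in (6), $P_e^n\ge c\varrho(s)^n\tilde P[|L_n|\le A]$. For large $A$, the second Berry–Esseen theorem bounds the last probability below by $c/\sqrt n$. ■

## IV. Bayesian Hypothesis Testing With General Feedback

### A. Two Hypotheses

*Theorem 2:* For any two distinct positive channels,

$$P_e^{n,*}\asymp\Pi(n)\,e^{-nC}.\tag7$$

Explicitly, $e^{nC}P_e^{n,*}$ has the following order.

1. If $k=1$, it is $n^{-\gamma_0(r_1)}$.
2. If $k\ge2$ and $\max_jb_j$ is attained at a single index $i$, it is $n^{1/3-\beta_i}e^{-b_in^{1/3}}$.
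3. Otherwise the maximum is attained at two indices $i,i+1$, as always happens for $k=2$. The order is $n^{-\max\{\beta_i,\beta_{i+1}\}}e^{-b_in^{1/3}}$, multiplied by $\ln n$ if $r_1\ne r_k$. □

*Proof:* Since $w_i>0$, the $b_i$ are strictly concave as a function of $s_i$. The three cases therefore follow from (7) and Definition 3. We prove (7) in three parts. The first reduces it to the construction of comparison functions, the second constructs them, and the third evaluates them.

*Part 1:* Define

$$f_0(\ell)=\min\{1,e^{-\ell}\},\qquad T_xf(\ell)=e^C\sum_yP^0[y|x]f(\ell+Z),\qquad Tf=\min_xT_xf,$$

and let $f_n=T^nf_0$. By (2) and backward induction, $P_e^{n,*}\asymp e^{-nC}f_n(0)$. The operator $T$ is monotone, is positively homogeneous, and commutes with translations. Hence $\ln f_n$ is $1$-Lipschitz, as $\ln f_0$ is. For $g(\ell)=e^{-s\ell}u(\ell)$ we have

$$T_xg(\ell)=e^{-s\ell+\Lambda_x(s)}E_{x,s}u(\ell+Z).\tag8$$

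Put

$$S_iu(t,\ell)=\min_{x\in\mathcal X_i}E_{x,s_i}u(t,\ell+Z),\qquad G_i(q)=\tfrac12\min\{\underline v_iq,\bar v_iq\}.$$

If $u$ is $C^2$ and $u_{\ell\ell}$ is Lipschitz in $\ell$, Taylor's formula gives

$$u(t+1,\ell)-S_iu(t,\ell)=u_t-G_i(u_{\ell\ell})+O(\sup|u_{tt}|+\sup|u_{\ell\ell\ell}|),\tag9$$

with suprema over $[t,t+1]\times[\ell-B,\ell+B]$.

A *chain* consists, for all large $t$, of points $\xi_0(t)<\dots<\xi_k(t)$ and positive $C^1$ functions $u_i(t,\cdot)$ on the intervals $I_i(t)=(\xi_{i-1},\xi_i)$, whose lengths tend to infinity. Write $g_i=e^{-s_i\ell}u_i$, and let $d_i(t,\ell)$ be the distance from $\ell$ to the complement of $I_i(t)$.

In a *lower chain* all $\xi_j$ are finite. In an *upper chain* $\xi_0=-\infty$ and $\xi_k=\infty$, and for each $t$ the functions $u_1,u_k$ decay at most polynomially at these ends. As $t\to\infty$, we require the following.

- **(C1)** For each finite $\xi_j$, we have $\xi_j(t+1)-\xi_j(t)\to0$. There are $m_j(t)>0$ with $m_j(t+1)/m_j(t)\to1$ such that, on each $I_i$ adjacent to $\xi_j$,
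$$u_i(t,\ell)=e^{s_i\xi_j}m_j\,\big(|\ell-\xi_j|+o(1)\big),$$
uniformly for bounded $|\ell-\xi_j|$.
- **(C2)** $|\partial_\ell\ln u_i|\le O(1/d_i)+o(1)$, uniformly on $I_i$.
- **(C3)** Wherever $d_i(t,\ell)>B+1$, the difference $u_i(t+1,\ell)-S_iu_i(t,\ell)$ is nonpositive for a lower chain and nonnegative for an upper chain.

Lemmas 3 and 4 (see the Appendix) show that such chains bound $f_n(0)$ from below and above. One should think of $t$ as the number of probes left, and of $I_i(t)$ as the range of log-likelihood ratios in which inputs from $\mathcal X_i$ are used.

*Part 2:* We construct both chains at once. Upper signs refer to the upper chain. If $k=1$, Lemma 2 with $j=0$ and $\xi=0$ provides them.

Let $k\ge2$. For a constant $K_1$ chosen below, put

$$\lambda=t^{1/3}\mp K_1,\qquad a_i^\pm=b_i\lambda+\beta_i\ln t,\qquad\xi_j=\frac{a_j^\pm-a_{j+1}^\pm}{s_{j+1}-s_j}\quad(1\le j<k).$$

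Since $\beta_i$ is affine in $s_i$, we have $\xi_i-\xi_{i-1}=w_i\lambda$ for $1<i<k$. Thus the $\xi_j$ increase with $j$, and they are the breakpoints of $\ell\mapsto\max_i(s_i\ell+a_i^\pm)$. Set

$$m_j=e^{-s_j\xi_j-a_j^\pm}=e^{-s_{j+1}\xi_j-a_{j+1}^\pm}.$$

Both $\xi_j$ and $\ln m_j$ have derivative $O(t^{-2/3})$. So (C1) holds at these points provided $u_i=e^{-a_i^\pm}(|\ell-\xi_j|+o(1))$ near them.

For $u_1$ and $u_k$, use Lemma 2 with $j=1$, to the left of $\xi_1$ and to the right of $\xi_{k-1}$ respectively. The lemma also supplies $\xi_0$ and $\xi_k$. The required behavior at $\xi_1$ and $\xi_{k-1}$ holds because $e^{-a_i^\pm}=t^{-\gamma_1(r_i)}$ for $i=1,k$.

For $1<i<k$, let $z=(\ell-\xi_{i-1})/(w_i\lambda)$ and $N=e^{-a_i^\pm}w_i\lambda/\pi$, and put

$$u_i=N\big[\sin\pi z\pm K_1t^{-1/3}z(1-z)\big].$$

Since $z(1-z)\le\sin\pi z$ on $[0,1]$, this is positive for large $t$, and (C1) and (C2) hold.

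We check (C3). In the following estimates the implied constants do not depend on $K_1$, once $t$ is large in terms of $K_1$. We have $z_t=O(1/t)$ and $N'/N=-b_it^{-2/3}/3+O(1/t)$. Hence

$$\frac{\partial_tu_i}N=-\frac{b_i}{3t^{2/3}}\sin\pi z\mp\frac{b_iK_1}{3t}z(1-z)+O(1/t).$$

The slopes of $G_i$ lie in $[\underline v_i/2,\bar v_i/2]$, and (4) gives $\pi^2\bar v_i/(2w_i^2)=b_i/3$. So for some $v\in[\underline v_i,\bar v_i]$ depending on the point,

$$\frac{G_i(\partial_\ell^2u_i)}N=-\frac{b_i}{3\lambda^2}\sin\pi z\mp\frac{vK_1t^{-1/3}}{w_i^2\lambda^2}.$$

Now $\lambda^{-2}=t^{-2/3}\pm2K_1/t+o(1/t)$, and the remainder in (9) is $O(N/t)$. Therefore

$$\pm\frac tN\big[u_i(t+1,\ell)-S_iu_i(t,\ell)\big]=K_1\Big[\frac{b_i}3\big(2\sin\pi z-z(1-z)\big)+\frac v{w_i^2}\Big]+O(1).$$

The bracket on the right is at least $\underline v_i/w_i^2$. A large $K_1$ thus gives (C3).

*Part 3:* We claim that in both chains

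$$g_i(t,\ell)\asymp\Pi(t)\quad\text{for bounded $\ell$ with }d_i(t,\ell)\ge1.\tag{10}$$

For $k=1$ this follows from the last assertion of Lemma 2.

Let $k\ge2$. The points $\xi_1,\dots,\xi_{k-1}$ are $O(t^{1/3})$, while $|\xi_0|$ and $|\xi_k|$ exceed $\sqrt t$. The formulas for the $u_i$ give $u_i\asymp e^{-a_i^\pm}d_i$, and $d_i\asymp1+\min_{1\le j<k}|\xi_j|$. Since $\ell\in I_i$, the index $i$ maximizes $s_i\ell+a_i^\pm$, so $a_i^\pm=\max_ja_j^\pm+O(1)$. Finally, $a_j^\pm=a_j(t)+O(1)$. This proves (10).

For large $t$, some $\ell\in[-1,1]$ has $d_i(t,\ell)\ge1$ for some $i$. Also $\Pi(n+t_0)\asymp\Pi(n)$ for fixed $t_0$. Lemmas 3 and 4 now give $f_n(0)\asymp\Pi(n)$. ■

*Corollary 1:* For two hypotheses, the best constant input is optimal among all feedback policies up to a constant factor if and only if $k=1$ and $r_1=1$. This holds whenever the optimal input is unique. In all other cases, every open-loop or Markov policy loses an unbounded factor. □

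*Proof:* For two hypotheses $E_{\rm ol}=C$, and a constant optimal input attains the order in Theorem 1. We have $\Pi(n)=n^{-1/2}$ if $k=r_1=1$, and $\Pi(n)=o(n^{-1/2})$ otherwise. ■

### B. More Than Two Hypotheses

For a critical pair $\sigma$, let $\mathcal A_\sigma$ be the finite set of maximizers of $J$ on $\Delta_\sigma$, and let $\Pi_\sigma$ be the prefactor of the pair.

*Definition 4:* The channels are *separated* if each noncritical pair can be assigned a one-point set $\mathcal A_\sigma\subset\Delta_\sigma$ so that the following hold for every choice of points $\alpha_\sigma\in\mathcal A_\sigma$.

- **(S1)** $J(\sum_\sigma p_\sigma\alpha_\sigma)>C$ for every probability vector $p$ that is not concentrated on one critical pair.
- **(S2)** If $\sigma$ is critical and $J_x(\alpha_\sigma)=C$, then $J_x$ has a positive derivative at $\alpha_\sigma$ in the direction $\alpha_{\sigma'}-\alpha_\sigma$, for every $\sigma'\ne\sigma$. □

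The condition is vacuous for two hypotheses. Section V shows that it holds on a nonempty open set for every $|\mathcal H|$.

*Theorem 3:* For separated channels,

$$P_e^{n,*}\asymp e^{-nC}\max_{\sigma\text{ critical}}\Pi_\sigma(n).\qquad\square$$

*Proof:* The lower bound follows from (2) and Theorem 2.

For the upper bound, let $q=(q_h)$ be the vector of likelihoods. An observation $(x,y)$ changes it to $q'=(q_hP^h[y|x])_h$. Fix a small $\epsilon>0$. For a critical pair $\sigma=\{h,h'\}$, take the functions $\bar f_t$ that Lemma 4 associates with its upper chain, and put

$$W_\sigma(t,q)=q_h\bar f_t(\ln(q_h/q_{h'})).$$

For a noncritical pair, put $W_\sigma(t,q)=e^{-\epsilon t}\prod_hq_h^{\alpha_{\sigma,h}}$. Let $W=(\sum_\sigma W_\sigma^\epsilon)^{1/\epsilon}$.

By Lemma 4a) and (10), for a large $t_0$ we have

$$\sum_hq_h-\max_hq_h\le cW(t_0,q),\qquad W(t_0+n,\mathbf 1)\le c\max_{\sigma\text{ critical}}\Pi_\sigma(n).$$

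By backward induction, it suffices to find for each $t\ge t_0$ and each $q$ an input $x$ with

$$e^C\sum_yW(t,q')\le W(t+1,q).\tag{11}$$

By Lemma 4b), there are $\alpha_\sigma\in\mathcal A_\sigma$ and functions $\rho_\sigma(x,y)$ with $|\ln\rho_\sigma|\le\epsilon$ such that, for all $x,y$,

$$W_\sigma(t,q')/W_\sigma(t+1,q)\le e^{R_\sigma},\qquad R_\sigma\triangleq\ln\big(P^{\alpha_\sigma}[y|x]\rho_\sigma\big).$$

For noncritical pairs this holds with $\rho_\sigma=e^\epsilon$. For each critical pair there is also an input $x_\sigma$ with $J_{x_\sigma}(\alpha_\sigma)=C$ and $E_{x_\sigma,\alpha_\sigma}\rho_\sigma=1$.

Let $p_\sigma=(W_\sigma/W)^\epsilon$, evaluated at $(t+1,q)$, and let $\bar\alpha=\sum p_\sigma\alpha_\sigma$. Fix any pair $\sigma$ and put $\eta=1-p_\sigma$. The $R_{\sigma'}$ are bounded, so $\ln(1+u)\le u$ gives

$$\frac1\epsilon\ln\sum_{\sigma'}p_{\sigma'}e^{\epsilon R_{\sigma'}}\le R_\sigma+\sum_{\sigma'}p_{\sigma'}(R_{\sigma'}-R_\sigma)+O(\epsilon\eta).$$

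Consequently

$$W(t,q')/W(t+1,q)\le P^{\bar\alpha}[y|x]\,\rho_\sigma\,e^{O(\epsilon\eta)},\tag{12}$$

with constants depending only on the channels.

*Case 1:* Some critical $\sigma$ has $\eta\le\eta_0$. Use $x_\sigma$. The variable $U=\ln(P^{\bar\alpha}/P^{\alpha_\sigma})$ is $O(\eta)$, and (S2) gives $E_{x_\sigma,\alpha_\sigma}U\le-c\eta$. By (12), the ratio of the two sides of (11) is at most

$$E_{x_\sigma,\alpha_\sigma}\big[\rho_\sigma e^{U+O(\epsilon\eta)}\big]\le1-c\eta+O(\eta^2+\epsilon\eta).$$

Fix $\eta_0$ so that this is at most $1$ whenever $\eta,\epsilon\le\eta_0$.

*Case 2:* No critical pair has $\eta\le\eta_0$. By (S1) and compactness, $J(\bar\alpha)\ge C+c'$, where $c'>0$ does not depend on $\epsilon$. Use an input attaining $J(\bar\alpha)$. By (12) the ratio is at most $e^{-c'+O(\epsilon)}$, which is below $1$ for small $\epsilon$. ■

## V. An Example

One of two coins is fair, and the other shows heads with probability $0.99$. We must decide which is which. Inputs 1 and 2 toss the respective coins. Both are optimal, with $C\approx0.2728$ and tilts approximately $0.3798$ and $0.6202$.

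We add two more optimal inputs.

- Input 3 reports the hypothesis through a binary symmetric channel whose crossover probability $p$ satisfies $2\sqrt{p(1-p)}=e^{-C}$. Its tilt is $1/2$ and its variance is $\ln^2((1-p)/p)\approx2.388$.
- Input 4 returns two tosses of the first coin with probability $1/(1+e^{-C})$, and an erasure otherwise. It has the tilt of input 1, and its variance is smaller by the factor $r^2=(1+e^C)/2$.

Splitting output symbols into copies gives a common output alphabet. For $k=3$, (4) has the solution

$$b_2=\Big[\frac{3\pi^2\bar v_2}2\Big(\frac{(s_2-s_1)(s_3-s_2)}{s_3-s_1}\Big)^2\Big]^{1/3},$$

which is about $0.504$ here. Table I lists the conclusions of Theorem 2. Every row has the same exponent $C$ and the same open-loop order $n^{-1/2}e^{-nC}$.

TABLE I: Order of $e^{nC}P_e^{n,*}$

| Available inputs | Order |
|---|---|
| 1 | $n^{-1/2}$ |
| 1, 4 | $n^{-\gamma_0(r)}$ |
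| 1, 2 | $n^{-3/2}$ |
| 1, 2, 4 | $n^{-\gamma_1(r)}\ln n$ |
| 1, 2, 3 | $n^{-7/6}\exp(-b_2n^{1/3})$ |

To illustrate Theorem 3, let $\mathcal Y=\mathcal H$, and let every input report $h$ through the same noisy, informative symmetric channel. Then $J$ is strictly concave on the simplex, and its maximum on each $\Delta_\sigma$ is $C$, attained at the midpoint. So (S1) and (S2) hold.

They persist under all small perturbations of the channels, with each $\alpha_\sigma$ chosen as a maximizer. Indeed, the maximizers stay near the midpoints, so the derivatives in (S2) stay bounded below for all pairs. This gives (S1) in fixed neighborhoods of the vertices $p_\sigma=1$, and continuity gives it elsewhere.

Now take one such perturbed response whose pairwise Chernoff informations are not all equal, and let the inputs be its relabelings by all permutations of $\mathcal H$. Every pair is critical, and no input is optimal for all pairs. Hence $E_{\rm ol}<C$. Theorem 3 therefore covers cases in which feedback improves the exponent itself.

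## VI. Conclusion

For any two positive channels, we have found the optimal error probability under general feedback up to a constant factor. It depends only on the exponent, the tilts of the optimal inputs, and the extreme variances at those tilts. For more channels, the same formula applies to the hardest pairs when the channels are separated. We have not determined the constant factor, nor the order with feedback for three or more channels that are not separated.

## Appendix

In Lemmas 1 and 2, fix $i$ and write $\mathcal L_aF=G_i(F'')+\frac z2F'+aF$. This operator is positively homogeneous and superadditive.

*Lemma 1:* Let $j\in\{0,1\}$. On $[2+j,\infty)$, the ratio $z_\infty/z_j$ increases continuously and strictly from $1$ to $\infty$. For $\omega=\gamma_j(r_i)-j/2$, the equation $\mathcal L_\omega\Phi=0$ has a $C^2$ solution such that:

- $\Phi''$ is Lipschitz and $\Phi>0$ on $(0,\infty)$;
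- $\Phi$ is even with $\Phi(0)=1$ if $j=0$, and odd with $\Phi'(0)=1$ if $j=1$;
- $\Phi^{(l)}/\Phi\sim(-z/\underline v_i)^l$ as $z\to\infty$, for $l=1,2,3$. □

*Proof:* Since $D_2=(z^2-1)e^{-z^2/4}$ and $D_3=(z^3-3z)e^{-z^2/4}$, the ratio is $1$ at $\nu=2+j$. By Sturm comparison in (3), $z_j$ decreases strictly to $0$ as $\nu$ grows. The same comparison on $(z_\infty,\infty)$, with the Wronskian vanishing at infinity, shows that $z_\infty$ increases. The zeros are simple, and $D_\nu$ has none beyond $\sqrt{4\nu+2}$. So both functions are continuous.

Let $\nu=2\omega+1$ and consider

$$\phi''+z\phi'+(\nu-1)\phi=0.\tag{13}$$

For every solution, $e^{z^2/4}\phi''$ solves (3). Let $\phi_j$ be the solution with the parity and normalization in the statement. Since $\phi_0''(0)=1-\nu$ and $\phi_1'''(0)=-\nu$, we have $\phi_j''<0$ on $(0,z_j)$, and $\phi_j''(z_j)=0$. At a first zero of $\phi_j$ in $(0,z_j]$, (13) would give $\phi_j''=-z\phi_j'>0$. Hence $\phi_j>0$ on $(0,z_j]$.

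The solution $\phi_\infty=e^{-z^2/4}D_{\nu-2}$ has $\phi_\infty''=e^{-z^2/4}D_\nu$. It is strictly convex beyond $z_\infty$ and tends to zero, so it is positive on $[z_\infty,\infty)$.

By Definition 1, $\sqrt{\bar v_i}\,z_j=\sqrt{\underline v_i}\,z_\infty$. Let $\Phi(z)=\phi_j(z/\sqrt{\bar v_i})$ from $0$ up to this point. Continue it by the multiple of $\phi_\infty(z/\sqrt{\underline v_i})$ that has the same value there, and extend by parity. At the junction both pieces have $\Phi''=0$, hence $z\Phi'/\Phi=1-\nu$ by (13). So $\Phi$ is $C^2$. For $z>0$ it is concave where $\bar v_i$ is used and convex where $\underline v_i$ is used, so $\mathcal L_\omega\Phi=0$ there. For $j=0$ the equation extends to $\mathbb R$ by symmetry. For $j=1$ it is asserted and used only for $z\ge0$. The asymptotics follow from the properties of $D_\nu$ stated after (3). ■

*Lemma 2:* Let $j,\omega,\Phi$ be as in Lemma 1. Suppose $\xi'(t)=O(t^{-2/3})$ and $\xi''(t)=O(t^{-5/3})$. Let $z$ be $(\ell-\xi)/\sqrt t$ or its negative, restricted to $z>0$ if $j=1$. There are $\hat z(t)\to\infty$ and positive functions $u^+$, defined for all such $z$, and $u^-$, defined for $|z|<\hat z$, such that:

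- $u^+$ and $u^-$ satisfy (C2) and (C3), for an upper and a lower chain respectively;
- $u^+$ decays polynomially, and $u^-$ satisfies (C1) at $|z|=\hat z$;
- $u^\pm=t^{-\omega}\Phi(z)(1+o(1))$, uniformly for $|z|\le1$. □

*Proof:* Put $\delta=1/10$ and $p=2\omega+2$. Let $\chi$ be smooth and even, with $\chi=-z^2$ for $|z|\le1$ and $\chi=|z|^{-p}$ for $|z|\ge2$. Then $\mathcal L_{\omega+\delta}(-\chi)$ is at least $\underline v_i$ for $|z|\le1$, and it equals $(1-\delta+o(1))|z|^{-p}$ at infinity. On the compact range in between, $\Phi$ is bounded below. So for large $K_0$, the function $\Psi=K_0\Phi-\chi$ satisfies

$$\mathcal L_{\omega+\delta}\Psi\ge K_0\delta\Phi+\mathcal L_{\omega+\delta}(-\chi)\ge c(1+|z|)^{-p}.\tag{14}$$

Define $u^\pm=t^{-\omega}[\Phi(z)\mp t^{-\delta}\Psi(z)]$.

The derivatives of $\Phi$ and $\Psi$ of order $l\le3$ are $O((1+|z|)^{-p-l})$. Also $z_t=-z/(2t)+O(t^{-7/6})$ and $z_{tt}=O((1+|z|)/t^2)$. Using (9), the superadditivity of $G_i$, and $\mathcal L_\omega\Phi=0$, we obtain

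$$\pm\big[u^\pm(t+1,\ell)-S_iu^\pm(t,\ell)\big]\ge t^{-\omega-1-\delta}\mathcal L_{\omega+\delta}\Psi-O\big(t^{-\omega-7/6}(1+|z|)^{-p}\big).$$

This is positive for large $t$, by (14) and because $\delta<1/6$. That proves (C3).

On any bounded range of $z$ we have $\Psi=O(\Phi)$. This gives positivity and (C2) on that range, and the last assertion. By symmetry it remains to consider $z\ge z^*$, for a large constant $z^*$.

There $u^+=t^{-\omega}[(1-K_0t^{-\delta})\Phi+t^{-\delta}z^{-p}]$. It is positive and decays polynomially. Since $\Phi'=O(z^{-p})$, we have $\partial_\ell\ln u^+=O(t^{\delta-1/2})$.

For $u^-$, put $F=z^p\Phi$. By Lemma 1, $-F'/F\asymp z$ and $F''/F'=O(z)$ on $[z^*,\infty)$. Define $\hat z$ by $F(\hat z)=1/(t^\delta+K_0)$. Then

$$u^-=t^{-\omega}(1+K_0t^{-\delta})z^{-p}[F(z)-F(\hat z)],$$

which is positive for $z<\hat z$. We have $\hat z\to\infty$, $\hat z=O(\sqrt{\ln t})$, and $\hat z'=O(1/t)$. So the corresponding endpoint in $\ell$ moves at speed $o(1)$. The absolute slope of $u^-$ at that endpoint is

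$$t^{-\omega-1/2}(1+K_0t^{-\delta})\hat z^{-p}|F'(\hat z)|,$$

whose logarithmic derivative in $t$ is $O(\hat z/t)$. Within a bounded distance of the endpoint, the slope changes by a factor $1+O(\hat z/\sqrt t)$. This proves (C1).

Finally, $F(\hat z)\le F(z)e^{-cz(\hat z-z)}$. Since $1/(1-e^{-a})\le1+1/a$ for $a>0$, we get $|\partial_z\ln u^-|=O(\hat z+1/(\hat z-z))$. Dividing by $\sqrt t$ gives (C2). ■

*Lemma 3:* For a lower chain, there are $c>0$ and $t_0$ such that $f_n(0)\ge c\,g_i(n+t_0,\ell)$ for all $n$, all $i$, and all $\ell\in I_i(n+t_0)\cap[-1,1]$. □

*Proof:* We first account for the inputs outside $\mathcal X_i$. Choose $\eta>0$ with $\Lambda_x(s_i)\ge\eta$ whenever $x\notin\mathcal X_i$. By (C2), there is $K>B+2$ with the following property. For large $t$, if $d_i(t+1,\ell)\ge K$, then $\ln u_i(t,\cdot)$ oscillates by at most $\eta$ on $[\ell-B,\ell+B]$. For $x\notin\mathcal X_i$ this gives $e^{\Lambda_x(s_i)}E_{x,s_i}u_i(t,\ell+Z)\ge S_iu_i(t,\ell)$. By (8) and (C3),

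$$g_i(t+1,\ell)\le Tg_i(t,\cdot)(\ell)\quad\text{if }d_i(t+1,\ell)\ge K.\tag{15}$$

Next we build connecting pieces. Put $s_0=0$ and $s_{k+1}=1$. Choose $\theta>0$ with $e^{5K\theta}\le5/4$ and $2\theta<\min_j(s_{j+1}-s_j)$. Let

$$\Sigma_0=[0,s_1-\theta],\qquad\Sigma_j=[s_j+\theta,s_{j+1}-\theta]\ \ (0<j<k),\qquad\Sigma_k=[s_k+\theta,1].$$

These intervals contain no tilt, so all $\Lambda_x$ are at least some $\mu>0$ on them. Put $L=B^2/\mu$. Let $\varphi_j(0)=0$, and let $\varphi_j'$ equal $\min\Sigma_j$ on $(-\infty,0]$, equal $\max\Sigma_j$ on $[L,\infty)$, and be affine in between. Then $\varphi_j(\ell+z)\le\varphi_j(\ell)+\varphi_j'(\ell)z+\mu/2$ for $|z|\le B$. By (8),

$$Te^{-\varphi_j}\ge e^{\mu/2}e^{-\varphi_j}.\tag{16}$$

Let $A_0=1$ and $A_{j+1}=A_je^{-\varphi_j(L)}$. Define

$$\tilde g_i(t,\ell)=A_ig_i(t,\ell-iL),\qquad\kappa_j(t,\ell)=2KA_jm_je^{-\varphi_j(\ell-\xi_j-jL)}.$$

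The shifts open a gap $[\xi_j+jL,\xi_j+(j+1)L]$ at each $\xi_j$. Restrict $\kappa_j$ to points within $5K$ of its gap, except that $\kappa_0$ is unrestricted on the left and $\kappa_k$ on the right. Extend all pieces by zero, and let $\underline f_t$ be their maximum.

Consider a point in the domain of $\tilde g_i$ at distance $d\le5K$ from an adjacent gap $j$. By (C1),

$$\tilde g_i/\kappa_j=de^{-\theta d}/(2K)+o(1).$$

The main term is at most $1/2$ for $d\le K$, and at least $6/5$ for $3K\le d\le5K$. So for large $t$, the maximum $\underline f_{t+1}(\ell)$ is attained in one of two ways.

- It is attained by some $\tilde g_i$ at distance more than $K$ from the ends of its domain. Then (15) applies.
- It is attained by some $\kappa_j$ at distance more than $2K$ from the ends of its domain. Then (16) applies, and $\kappa_j(t+1,\ell)\le e^{\mu/2}\kappa_j(t,\ell)$ by (C1), because $\varphi_j$ is $1$-Lipschitz.

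In both cases monotonicity gives $\underline f_{t+1}(\ell)\le T\underline f_t(\ell)$, for all $t$ from some $t_0$ on.

The function $\underline f_{t_0}$ is locally bounded, constant near $-\infty$, and a multiple of $e^{-\ell}$ near $+\infty$. So $c\underline f_{t_0}\le f_0$, and by induction $c\underline f_{t_0+n}\le f_n$. The lemma follows because $\ln f_n$ is $1$-Lipschitz. ■

*Lemma 4:* Given an upper chain and $\epsilon>0$, there are positive functions $\bar f_t$ with the following properties, for every large $t_0$ and all $t\ge t_0$.

a) $f_0\le c\bar f_{t_0}$. Also, $\bar f_t(0)\le c\,g_i(t,\ell)$ for some $i$ and some $\ell$ with $|\ell|\le c$ and $d_i(t,\ell)\ge1$.

b) For every $\ell$ there are $i$, $x\in\mathcal X_i$, and $\rho:[-B,B]\to[e^{-\epsilon},e^\epsilon]$ with $E_{x,s_i}\rho(Z)=1$ and

$$\bar f_t(\ell+z)\le e^{-s_iz}\rho(z)\bar f_{t+1}(\ell)\qquad(|z|\le B).$$

In particular, $f_n\le c\bar f_{t_0+n}$ for all $n$. □

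*Proof:* This time we make the pieces overlap. For a large constant $D$, let $A_1=1$ and $A_{i+1}=A_ie^{(s_i+s_{i+1})D}$. Put

$$\tilde g_i(t,\ell)=A_ig_i(t,\ell+2iD),\qquad\zeta_i=\xi_i-(2i+1)D.$$

The domain of $\tilde g_i$ is $(\zeta_{i-1}-D,\zeta_i+D)$. Let $\bar f_t(\ell)$ be the minimum of $\tilde g_i(t,\ell)$ over those $i$ for which $\zeta_{i-1}-B-2\le\ell\le\zeta_i+B+2$.

The function $\bar f_{t_0}$ is bounded below on compact sets. Its tails dominate those of $f_0$, since $0<s_1\le s_k<1$ and $u_1,u_k$ decay at most polynomially. This gives the first claim in a). For the second, choose $i$ with $\zeta_{i-1}\le0\le\zeta_i$, and take $\ell=2iD$.

By (C1), at $\ell=\zeta_i+z$ with $1\le i<k$ and $|z|\le B+2$,

$$\frac{\tilde g_i}{\tilde g_{i+1}}\to\frac{D-z}{D+z}\,e^{(s_{i+1}-s_i)z}$$

uniformly. For large $D$, the limit exceeds $1$ when $z\ge1$ and is below $1$ when $z\le-1$. So for large $t$, the minimum $\bar f_{t+1}(\ell)$ is attained by an $i$ with $\zeta_{i-1}(t+1)-1\le\ell\le\zeta_i(t+1)+1$. The endpoints move by less than $1$ per step. Hence $\bar f_t\le\tilde g_i(t,\cdot)$ on $[\ell-B,\ell+B]$.

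Put $\ell'=\ell+2iD$, so that $d_i(t,\ell')\ge D-2$. Let $x$ attain $S_iu_i(t,\ell')$, and let

$$\rho(z)=u_i(t,\ell'+z)/S_iu_i(t,\ell').$$

Then $E_{x,s_i}\rho(Z)=1$. By (C2), $|\ln\rho|\le\epsilon$ if $D$ and $t$ are large. The inequality in b) follows from (C3).

Finally, b) and (8) give $T\bar f_t\le\bar f_{t+1}$. The last assertion follows from a) by induction. ■
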